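\documentclass[12pt,reqno,paper=letter,abstracton]{scrartcl}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Price of Off-Equilibrium Feasibility in Local Mechanisms for Social Utility Maximization with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinha and Anastasopoulos implement the social optimum under linear constraints with an allocation that is feasible at every message profile. Their rule makes each allocation depend on the demands of the entire network. We determine how far this dependence can be reduced. A mechanism has radius $R$ if each allocation depends only on messages within $R$ hops in the constraint graph. We consider pure Nash equilibria, quasi-linear agents with smooth strictly concave valuations, and a bounded feasible set containing zero. The graph is connected, and each constraint involves at least two agents but not all of them.

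Suppose that capacities are positive and that at most a fraction $\rho<1$ of any resource's load must be met by capacity that the agents themselves contribute. Then the best share of optimal welfare that always-feasible mechanisms of radius $R\ge1$ can guarantee is exactly $1-\rho^R$. The impossibility holds for arbitrary messages and taxes. The matching mechanism is continuous, individually rational and budget balanced at every message profile.

For a general instance, a finite linear program determines the trade-off between radius and welfare, exactly if capacities are positive and up to a factor of two in the radius otherwise. A dichotomy follows: on any family of instances, either no bounded radius guarantees a positive share of the optimum, or the loss decays exponentially with the radius.
\end{abstract}

\section{Introduction}

In communication networks, a contract that allocates rate or power may be executed many times before the agents reach an equilibrium. If the constraints are physical, each of these allocations has to satisfy them. \citet{SA15} accordingly make \textbf{feasibility off equilibrium} a central goal of their methodology for full Nash implementation under linear constraints; in exchange economies the same goal was pursued by \citet{PW89}. Their tool is proportional allocation, which pulls an infeasible demand vector back towards a point near the origin. After equalities are eliminated, their analysis requires non-negative coefficients.

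Proportional allocation is a global operation. Every demand must reach the place where it is computed, and one very large demand drives all other allocations almost to zero. Later work introduced \emph{distributed} mechanisms, in which an agent's outcome depends only on neighboring messages \citep{SA20,HA19}. Those mechanisms are designed to be feasible at equilibrium. This leaves the question of how much welfare must be given up if a mechanism is to be both local and feasible at all times.

Locality has also been studied for packing and covering programs \citep{KMW06}, through the decay of sensitivity in well-conditioned convex programs \citep{RT15,Brown20}, and for truthful mechanisms \citep{HMV13,HR24}. There, a node lacks distant problem data. In Nash implementation, an equilibrium message can encode the whole optimum, so the obstacle is different: distant groups may act on incompatible plans. The closest mathematical work that we know is the study of local gluing and retractions of subshifts by \citet{PS24}, which concerns finite alphabets and has no welfare objective. To our knowledge, the trade-off between radius and welfare has not been determined before.

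Under assumptions (A1)--(A3) of Section~\ref{secCP}, our contributions are the following. The parameter $\rho$ is defined in~\eqref{EQrho}.
\begin{itemize}
\item With positive capacities, the optimal worst-case efficiency at radius $R\ge1$ is exactly $1-\rho^R$ (Theorem~\ref{thmmain}). Thus radius one suffices for full implementation when $\rho=0$, while for every $\rho>0$ the required radius can be linear in the number of agents.

\item With positive capacities and unrestricted radius, the optimum can be fully implemented so that each agent keeps a fraction $1-\rho^R$ of her allocation whenever all deviations are more than $R$ hops away. One mechanism does this for all $R$, and the fraction is optimal in the worst case (Theorem~\ref{thmcont}).

\item For each instance, a finite linear program bounds the efficiency of all feasible mechanisms of radius $r$. Its value is approached at radius $r$ if capacities are positive, and is attained at radius $2r$ whenever it is positive (Theorem~\ref{thmlp}).

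\item Any efficiency $\eta>0$ at radius $r$ can be raised to $1-(1-\eta)^k$ at radius $2k(2r+1)$. Hence no family of instances has a worst-case loss of polynomial order, such as $1/R$ (Theorem~\ref{thmamp}).
\end{itemize}

Our mechanisms allow coefficients of both signs and balance the budget at every message profile. For comparison, the off-equilibrium balance in \citet{SA15} needs feasible demand and five agents per constraint. We need instead that each constraint omits some agent. When that fails, the constraint graph is complete and every mechanism has radius one.

Section~\ref{secCP} sets up the problem and Section~\ref{secmech} describes the mechanism. Section~\ref{secres} analyzes its equilibria and proves the matching impossibility. Section~\ref{secoff} treats distant deviations, and Section~\ref{secgen} treats general instances.

\section{Motivation and Centralized Problem}\label{secCP}

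\subsection{Three examples}

\paragraph{Unicast transmission.} Each link imposes a constraint $\sum_i A_{li}x_i\le c_l$ with non-negative coefficients. Reducing one rate never forces a reduction of another.

\paragraph{Relaying.} A peer $i$ downloads from a server at rate at most $c$, and from a peer $j$ at a fraction $\beta$ of the rate that $j$ receives. The constraint is $x_i-\beta x_j\le c$. A reduction of $x_j$ may now force a smaller reduction of $x_i$.

\paragraph{Public goods.} A common level of service along a line of agents is described by $x_i\le x_{i+1}$ and $x_{i+1}\le x_i$. A reduction anywhere is passed on in full.

\subsection{General centralized problem and assumptions}

An \emph{instance} consists of agents $\mN=\{1,\dots,N\}$ and constraints $\mL=\{1,\dots,L\}$, $L\ge1$, which define
\[
\mC=\{x\in\mD : A_l^\top x\le c_l \ \ \forall\, l\in\mL\},\qquad \mD=\prod_{i\in\mN}[0,D_i].
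\]
The designer wants to maximize $W(x)=\sum_i v_i(x_i)$ over $\mC$. Denote the maximizer by $x^\star$. Let $\mN^l=\{i:A_{li}\ne0\}$, $N^l=|\mN^l|$ and $\mL_i=\{l:i\in\mN^l\}$. In the \emph{constraint graph}, two agents are adjacent if they belong to a common $\mN^l$. We write $B(i,r)$ for the closed ball of radius $r$ about $i$ in this graph.

The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] Agent $i$ has utility $v_i(x_i)-t_i$, where $t_i$ is her tax. The valuation $v_i$ can be any strictly concave, twice continuously differentiable function on $\mathbb{R}_+$, normalized so that $v_i(0)=0$. The designer knows the instance but not the valuations.
\item[(A2)] All $D_i$ are finite and all capacities $c_l$ are non-negative. In particular $0\in\mC$.
\item[(A3)] The constraint graph is connected, and $2\le N^l<N$ for every $l$.
\end{itemize}
Without loss of generality $D_i=\max_{x\in\mC}x_i$. We fix points $w^i\in\mC$ with $w^i_i=D_i$.

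Write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. The \emph{load} on resource $l$ is $P_l(x)=\sum_i A_{li}^+x_i$, and the capacity \emph{contributed} to it by the agents is $Q_l(x)=\sum_i A_{li}^-x_i$. Constraint $l$ reads $P_l(x)\le c_l+Q_l(x)$. The instance has \emph{reliance at most $\rho$} if
\begin{equation}\label{EQrho}
(1-\rho)P_l(x)\le c_l\qquad\forall\, x\in\mC,\ l\in\mL .
\end{equation}
Unicast has reliance $0$, and the public good has reliance $1$. An instance with positive capacities has reliance less than $1$.

\subsection{Local mechanisms}

A mechanism consists of non-empty message sets $S_i$, an allocation $x(s)$ and taxes $t(s)$, defined for $s\in S=\prod_iS_i$. It is \emph{feasible} if $x(s)\in\mC$ for all $s\in S$. It has \emph{radius $r$} if each $x_i(s)$ depends only on $(s_j)_{j\in B(i,r)}$. We use the word radius in the same sense for other maps with one input and one output per agent.

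NE means pure Nash equilibrium. A mechanism has \emph{efficiency} $\eta\in[0,1]$ if, for all valuations, a NE exists and every NE $s$ satisfies $W(x(s))\ge\eta W(x^\star)$. It \emph{implements $\eta\mC$} if, for all valuations, a NE exists and every NE allocation maximizes $W$ over $\eta\mC$. This implies efficiency $\eta$, because $W(\eta x^\star)\ge\eta W(x^\star)$ by concavity. The case $\eta=1$ is full implementation.

Our impossibility results apply to all feasible mechanisms, whose taxes may depend on every message. Our constructions are \emph{admissible}, meaning that they are feasible and have these further properties:
\begin{itemize}
\item the message sets are convex and finite-dimensional, and $x$ and $t$ are continuous;
\item $\sum_it_i(s)=0$ for all $s\in S$;
\item every agent has non-negative utility at every NE;
\item $t_i$ depends only on messages in $B(i,2)$.
\end{itemize}

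\subsection{KKT conditions}

Let $0<\eta\le1$. Since the constraints are linear, $y\in\eta\mD$ maximizes $W$ over $\eta\mC$ if and only if there are prices $p^l\ge0$ such that, with $q_i=\sum_lA_{li}p^l$,
\begin{gather}
A_l^\top y\le\eta c_l\quad\text{and}\quad p^l(A_l^\top y-\eta c_l)=0\qquad\forall\,l\in\mL,\label{EQk1}\\
y_i\ \text{maximizes}\ v_i(\xi)-q_i\xi\ \text{over}\ \xi\in[0,\eta D_i]\qquad\forall\,i\in\mN.\label{EQk2}
\end{gather}

\section{Mechanism}\label{secmech}

\subsection{Allocation}\label{secalo}

In this subsection all capacities are positive. Fix $\sigma\in(0,1)$ with $\sigma P_l(D)\le c_l$ for all $l$, where $D=(D_i)_{i\in\mN}$. Then $\sigma\mD\subseteq\mC$.

We apply proportional allocation in rounds. In each round, a resource shares out its own capacity together with the capacity contributed in the previous round. For a demand $y\in\mD$, set $\Pi^0(y)=\sigma y$ and
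\begin{equation}\label{EQpi}
\Pi^k_i(y)=y_i\min_{l:A_{li}>0}\ \min\Big\{1,\ \frac{c_l+Q_l(\Pi^{k-1}(y))}{P_l(y)}\Big\},\qquad k\ge1.
\end{equation}
An empty minimum is $1$, and a fraction with zero denominator is $+\infty$. The recursion resembles the clearing map of \citet{EN01}. We run it upwards from a feasible point, so it can be stopped after any round.

\begin{lemma}[\textbf{Iterated Proportional Allocation}]\label{lempi}
The map $\Pi^k$ is Lipschitz, has radius $k$ and takes values in $\mC$. Moreover $\Pi^k(y)\le\Pi^{k+1}(y)\le y$. If the reliance is at most $\rho\in(0,1)$, then for $z\in\mC$ and $0<\lambda\le1$,
\begin{equation}\label{EQprog}
\Pi^k(\lambda z)\ge\min\{\lambda,\alpha_k\}\,z,\qquad\text{where }\ \alpha_k=1-(1-\sigma\lambda)\rho^k .
\end{equation}
\end{lemma}
\begin{proof}
Each round uses only quantities of adjacent agents, which gives the radius. The inner minimum has the form $a/\max\{a,b\}$ with $a\ge c_l>0$, which gives the Lipschitz property.

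Since $c_l/P_l(y)\ge\sigma$, we have $\Pi^1\ge\Pi^0$. The right side of~\eqref{EQpi} is non-decreasing in $\Pi^{k-1}$, so the whole sequence is non-decreasing. It is clearly bounded by $y$. We have $\Pi^0(y)\in\mC$, and for $k\ge1$
\[
P_l(\Pi^k(y))\le c_l+Q_l(\Pi^{k-1}(y))\le c_l+Q_l(\Pi^k(y)).
\]

Inequality~\eqref{EQprog} holds for $k=0$. Assume it for $k-1$ and put $a=\min\{\lambda,\alpha_{k-1}\}\in[0,1]$. By~\eqref{EQrho} and $z\in\mC$,
\[
c_l+aQ_l(z)=(1-a)c_l+a\big(c_l+Q_l(z)\big)\ge(1-\rho+\rho a)P_l(z).
\]
Hence $\Pi^k(\lambda z)\ge\min\{\lambda,1-\rho+\rho a\}z$. Finally, $1-\rho+\rho a$ equals $\alpha_k$ if $a=\alpha_{k-1}$, and is at least $\lambda$ if $a=\lambda$.
\end{proof}

\begin{lemma}[\textbf{Error Bound}]\label{lemerr}
Let $0<\lambda\le1$, and let $\Phi:\mD\to\mathbb{R}^N$ be Lipschitz and equal to the identity on $\lambda\mC$. There is a constant $K$ such that
\[
\|\Phi(z)-z\|\le K\sum_{l}(A_l^\top z-\lambda c_l)^+\qquad\forall\,z\in\lambda\mD .
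\]
\end{lemma}
\begin{proof}
Let $\tau=\max_l(A_l^\top z-\lambda c_l)^+/(\lambda c_l)$. The point $z/(1+\tau)$ lies in $\lambda\mC$ and is within $\tau\|D\|$ of $z$. The Lipschitz map $\Phi-\mathrm{id}$ vanishes there.
\end{proof}

\subsection{Taxes}\label{sectax}

All our mechanisms use the same taxes, which do not require positive capacities. We first list what the taxes need from the allocation. A \emph{scheme of scale} $\eta\in(0,1]$ consists of compact convex finite-dimensional sets $M_i$, with product $M$, and three kinds of continuous maps:
\begin{itemize}
\item an allocation $X:M\to\mC$;
\item billed quantities $y_i:M_i\to[0,\eta D_i]$;
\item discrepancies $\Delta_l:M\to\mathbb{R}_+$, where $\Delta_l$ depends only on $(m_j)_{j\in\mN^l}$.
\end{itemize}
Call $m$ \emph{consistent} if $\Delta_l(m)=0$ for all $l$. We require:
\begin{itemize}
\item[(S1)] If $m$ is consistent then $X(m)=y(m)$. Every point of $\eta\mC$ equals $y(m)$ for some consistent $m$.
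\item[(S2)] There is a constant $K$ such that, whenever $m$ is consistent and $m'=(m_i',m_{-i})$,
\[
|X_i(m')-y_i(m_i')|\le K\sum_{l\in\mL_i}\Delta_l(m').
\]
\item[(S3)] Let $m$ be consistent with $y(m)\in\eta\mC$, and let $\xi\in\{0,\eta D_i\}$. For all small $h>0$ there is $m_i^h\in M_i$ with $y_i(m_i^h)=(1-h)y_i(m_i)+h\xi$ and $\Delta_l(m_i^h,m_{-i})=o(h)$ for all $l$.
\end{itemize}
In (S2), note that $\Delta_l(m')=0$ automatically for $l\notin\mL_i$.

For each constraint choose a \emph{monitor} $\pi(l)\notin\mN^l$ who is adjacent to some member of $\mN^l$. This is possible by (A3). Agent $i$ sends $m_i$ and, for each constraint $l$ that she monitors, a price $p^l\ge0$ and a fine $b^l\ge0$. The allocation is $X(m)$. Each $i\in\mN^l$ pays the monitor
\[
t_i^l=p^l\Big(A_{li}y_i-\frac{\eta c_l}{N^l}\Big)+b^l\Delta_l,
\qquad\text{so that}\qquad
t_i=\sum_{l\in\mL_i}t_i^l-\sum_{l:\pi(l)=i}\ \sum_{j\in\mN^l}t_j^l .
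\]
The monitor acts as the market participant of \citet{AD54}. As in \citet{Hur79} and \citet{SA15}, no agent sets the price that she pays.

The taxes sum to zero identically, and $t_i$ depends only on messages in $B(i,2)$. The utility of agent $i$ is $U_i+U_i'$, where
\begin{align}
U_i&=v_i(X_i)-q_iy_i+\sum_{l\in\mL_i}\Big(\frac{p^l\eta c_l}{N^l}-b^l\Delta_l\Big),\label{EQu1}\\
U_i'&=\sum_{l:\pi(l)=i}\Big(p^l(A_l^\top y-\eta c_l)+N^lb^l\Delta_l\Big).\label{EQu2}
\end{align}
Because $\pi(l)\notin\mN^l$, her own prices and fines do not enter $U_i$, and $m_i$ does not enter $U_i'$.

\subsection{Two schemes}\label{secschemes}

Assume positive capacities and reliance at most $\rho<1$.

\paragraph{Scheme I ($\rho>0$, radius $R\ge1$).} Let $\eta=1-\rho^R$ and $\lambda=\eta/(1-\sigma\rho^R)$, so that $\eta<\lambda<1$. Define
\[
M_i=[0,\eta D_i],\qquad y_i=m_i,\qquad X=\Pi^R(y),\qquad\Delta_l=(A_l^\top y-\lambda c_l)^+ .
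\]
Our choice of $\lambda$ gives $\alpha_R=\lambda$ in~\eqref{EQprog}. Since also $\Pi^R(y)\le y$, the map $\Pi^R$ is the identity on $\lambda\mC$. This gives (S1), and Lemma~\ref{lemerr} gives (S2). If $y\in\eta\mC$, small changes in $y_i$ leave every $\Delta_l$ at zero, because $\eta c_l<\lambda c_l$. This gives (S3).

\paragraph{Scheme II ($\rho=0$, radius one).} The scale is $1$. Agent $i$ sends a demand $z_i\in[0,D_i]$ and an adjustment $a_i\in[-1/N,1/N]$. With $g_i(\zeta,a)=(1-|a|)\zeta+a^+D_i$, set
\begin{equation}\label{EQadj}
y_i=g_i(z_i,a_i),\qquad\Delta_l=(A_l^\top z-c_l)^++\sum_{j\in\mN^l}a_j^2 .
\end{equation}
The allocation is
\[
X_i=\Big(1-\sum_{j\in B(i,1)}|a_j|\Big)\Psi_i(z)+a_i^+D_i,
\qquad
\Psi_i(z)=z_i\min_{l:A_{li}>0}\min\Big\{1,\frac{c_l}{P_l(z)}\Big\}.
\]
Clearly $X\in\mD$. We have $P_l(\Psi(z))\le c_l$, and $A_{li}^+D_i\le P_l(w^i)\le c_l$ by~\eqref{EQrho}. Therefore
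\[
P_l(X)\le\Big(1-\sum_{j\in\mN^l}|a_j|\Big)c_l+\sum_{j\in\mN^l}a_j^+c_l\le c_l ,
\]
so $X\in\mC$. The map $\Psi$ is Lipschitz and, by~\eqref{EQrho}, is the identity on $\mC$. This gives (S1). If only $i$ deviates from a consistent profile, then $X_i-y_i=(1-|a_i|)(\Psi_i(z)-z_i)$, so Lemma~\ref{lemerr} gives (S2). The choices $a_i=\pm h$ give (S3).

\section{Equilibrium Results}\label{secres}

The first four lemmas concern the mechanism built from an arbitrary scheme of scale $\eta$. We then prove the impossibility result and combine the two.

\begin{lemma}[\textbf{Consistency and Complementary Slackness}]\label{lemcs}
At every NE, $m$ is consistent, $X=y$, and~\eqref{EQk1} holds.
\end{lemma}
\begin{proof}
Consider~\eqref{EQu2}. If $\Delta_l>0$, the monitor gains by raising $b^l$. If $A_l^\top y>\eta c_l$, she gains by raising $p^l$. If $A_l^\top y<\eta c_l$ and $p^l>0$, she gains by lowering $p^l$. Finally, $X=y$ by (S1).
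\end{proof}

\begin{lemma}[\textbf{Stationarity}]\label{lemst}
At every NE,~\eqref{EQk2} holds.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemcs}, (S3) applies. By (S2), the deviation $m_i^h$ gives agent $i$ the allocation $y_i+h(\xi-y_i)+o(h)$. It therefore changes~\eqref{EQu1} by
\[
h\,\big(v_i'(y_i)-q_i\big)(\xi-y_i)+o(h).
\]
Hence $(v_i'(y_i)-q_i)(\xi-y_i)\le0$ at both endpoints $\xi$ of $[0,\eta D_i]$. Concavity gives~\eqref{EQk2}.
\end{proof}

\begin{lemma}[\textbf{Existence}]\label{lemex}
A NE exists for all valuations.
\end{lemma}
\begin{proof}
Take $(y,p)$ satisfying~\eqref{EQk1} and~\eqref{EQk2}, and a consistent $m$ with $y(m)=y$. Set every $b^l$ equal to $K\max_i\max_{[0,D_i]}|v_i'|$. Then $U_i'=0$, and no deviation makes $U_i'$ positive. For $m'=(m_i',m_{-i})$ and $y_i'=y_i(m_i')$, conditions (S2) and~\eqref{EQk2} give
\[
v_i(X_i(m'))-q_iy_i'-\sum_{l\in\mL_i}b^l\Delta_l(m')\le v_i(y_i')-q_iy_i'\le v_i(y_i)-q_iy_i .
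\]
So no deviation increases $U_i$ either.
\end{proof}

\begin{lemma}[\textbf{Implementation and Individual Rationality}]\label{lemimp}
The mechanism is admissible, has the radius of $X$, and implements $\eta\mC$.
\end{lemma}
\begin{proof}
Implementation follows from Lemmas~\ref{lemcs}--\ref{lemex} and the KKT conditions. At a NE we have $U_i'=0$ and $U_i\ge v_i(y_i)-q_iy_i\ge0$, by $c_l\ge0$ and~\eqref{EQk2}. The other properties hold by construction.
\end{proof}

The equilibrium analysis used only $X\in\mD$, rather than $X\in\mC$. If off-equilibrium feasibility is dropped, the choice $M_i=[0,D_i]$, $X=y=m$, $\Delta=0$ therefore gives full implementation at radius zero. The losses below are thus caused by the feasibility requirement.

\subsection{The matching impossibility}

For $0<\rho<1$, $R\ge1$ and $n\ge2$, the \emph{star} $\Sigma(\rho,R,n)$ consists of $n$ relay chains fed by one link. Its agents are the pairs $(k,j)$ with $1\le k\le n$ and $0\le j\le R$. Allocations lie in $[0,1]$ and satisfy
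\[
\sum_{k=1}^nx_{k,0}\le1,\qquad x_{k,j}-\rho\,x_{k,j-1}\le1-\rho\quad(1\le j\le R).
\]
This instance satisfies (A2) and (A3) and has positive capacities. Its reliance is at most $\rho$, since every feasible load is at most $1$. The next proof uses an indistinguishability argument of the kind familiar in distributed computing \citep{Lin92}.

\begin{lemma}[\textbf{Splicing}]\label{lemstar}
Consider a feasible mechanism on $\Sigma(\rho,R,n)$ and a number $\gamma\in[0,1]$. Each of the following conditions implies $\gamma\le1-(1-1/n)\rho^R$.
\begin{itemize}
\item[(a)] The mechanism has radius $R$ and efficiency $\gamma$.
\item[(b)] The mechanism fully implements the optimum, and $x_i(s)\ge\gamma x_i^\star$ whenever $s$ agrees with a NE on $B(i,R)$.
\end{itemize}
\end{lemma}
\begin{proof}
The chain constraints say that $1-x_{k,j}\ge\rho(1-x_{k,j-1})$. Hence every $x\in\mC$ satisfies
\begin{equation}\label{EQtips}
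\sum_k(1-x_{k,R})\ge\rho^R\sum_k(1-x_{k,0})\ge(n-1)\rho^R .
\end{equation}
For $\delta>0$ let $\phi(\xi)=\delta\log(1+\xi/\delta^2)$ and $\kappa=N\phi(1)$. Note that $\kappa\to0$ as $\delta\to0$. In environment $k$, agent $(k,R)$ has valuation $\xi+\phi(\xi)$ and every other agent has valuation $\phi$. Giving $1$ to each agent of chain $k$ and $0$ to everyone else is feasible, so $W(x^\star)\ge1$. Also $W(x)\le x_{k,R}+\kappa$ on $\mC$.

Let $s^k$ be a NE of environment $k$. Form the profile $s$ in which, for every $k$, the agents of chain $k$ send their messages from $s^k$. The ball of radius $R$ about $(k,R)$ is exactly chain $k$. In case (a), therefore, $x_{k,R}(s)=x_{k,R}(s^k)\ge\gamma-\kappa$. In case (b), $x_{k,R}(s)\ge\gamma(1-\kappa)\ge\gamma-\kappa$. Since $x(s)\in\mC$, inequality~\eqref{EQtips} gives $n(1-\gamma+\kappa)\ge(n-1)\rho^R$. Let $\delta\to0$.
\end{proof}

The valuations in this proof are increasing. For small $\delta$ their optima are also strictly positive, so the bound does not come from corner cases. To see this, fix a strictly positive $z\in\mC$. At a feasible point with $x_i=0$, the derivative of $W$ in the direction $z-x$ is at least $z_i/\delta-N\delta-1>0$. Moreover, part (a) uses only one good message profile in each environment. A different solution concept therefore cannot avoid the bound.

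\begin{theorem}[\textbf{Exact Price of Feasibility}]\label{thmmain}
Assume (A1)--(A3). Let $0\le\rho<1$ and $R\ge1$, and consider the instances with positive capacities and reliance at most $\rho$.
\begin{itemize}
\item[(a)] Each of them has an admissible mechanism of radius $R$ that implements $(1-\rho^R)\mC$, and hence has efficiency $1-\rho^R$. Its total message dimension is at most $N+2L$ if $\rho>0$, and at most $2N+2L$ if $\rho=0$.
\item[(b)] If $1-\rho^R<\eta\le1$, then one of them has no feasible mechanism of radius $R$ and efficiency $\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), apply Lemma~\ref{lemimp} to Scheme I or Scheme II. In (b) we have $\rho>0$, and Lemma~\ref{lemstar}(a) applies with $n$ large.
\end{proof}

Since $N^l\ge2$, the dimension $N+2L$ is at most the dimension $N+\sum_lN^l$ used by \citet{SA15}. For $n=2$ the star is a path with $N=2R+2$ agents and two agents per constraint. Lemma~\ref{lemstar} shows that feasible full implementation on this path needs radius at least $N/2$, however small $\rho>0$ is.

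\section{Off-equilibrium Results}\label{secoff}

A designer who insists on the exact optimum must in general allow distant messages to matter. She can still limit the harm that they do. We use the proportional allocation of \citet{SA15}, but move its center from near the origin to a point determined by the demands.

\begin{theorem}[\textbf{Full Implementation with Optimal Containment}]\label{thmcont}
Assume (A1)--(A3), positive capacities and reliance at most $\rho<1$. There is an admissible mechanism of message dimension at most $2N+2L$ that fully implements the optimum and has the following property. For every agent $i$, every $R\ge1$ and every profile $s$ that agrees with a NE on $B(i,R)$,
\[
x_i(s)\ge(1-\rho^R)\,x_i^\star .
\]
For no $R$ can a larger factor be guaranteed on all such instances by feasible, fully implementing mechanisms.
\end{theorem}
\begin{proof}
For $\rho=0$, Scheme II has radius one and gives the factor $1$, which cannot be exceeded. Let $\rho>0$. Optimality follows from Lemma~\ref{lemstar}(b) with $n$ large, so only the construction remains.

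Put $\delta=\sigma\rho^N/2$. For $z\in\mD$, define the center $\theta=(1-\delta)\Pi^N(z)$. Its slack $\kappa_l=c_l-A_l^\top\theta$ is at least $\delta c_l>0$. Let
\[
\Phi(z)=\theta+\mu\,(z-\theta),\qquad\mu=\min_l\frac{\kappa_l}{\max\{\kappa_l,A_l^\top(z-\theta)\}} .
\]
Then $\Phi$ is Lipschitz, maps $\mD$ into $\mC$, and is the identity on $\mC$. Since $z\ge\theta$, we also have $\Phi(z)\ge\theta$.

Agent $i$ sends $z_i\in[0,D_i]$ and $a_i\in[-\delta/N,\delta/N]$. Define $y_i$ and $\Delta_l$ by~\eqref{EQadj}, and let
\[
X=\Big(1-\sum_j|a_j|\Big)\Phi(z)+\sum_ja_j^+w^j .
\]
This is a convex combination of $\Phi(z)$, the points $w^j$ and $0$, so $X\in\mC$. Consistency means that $a=0$ and $z\in\mC$, which gives (S1) with scale $1$. After a deviation by $i$ alone, $X_i-y_i=(1-|a_i|)(\Phi_i(z)-z_i)$, so Lemma~\ref{lemerr} gives (S2). The choices $a_i=\pm h$ give (S3). Lemma~\ref{lemimp} now yields admissibility and full implementation, and every NE has $z=x^\star$.

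Suppose that $s$ agrees with a NE on $B(i,R)$. If $R>N$, the two profiles coincide. Otherwise $\Pi_i^N(z)\ge\Pi_i^R(z)=\Pi_i^R(x^\star)$, and~\eqref{EQprog} with $\lambda=1$ gives
\begin{align*}
X_i&\ge(1-\delta)^2(1-\rho^R+\sigma\rho^R)\,x_i^\star\\
&\ge(1-\rho^R+\sigma\rho^R-2\delta)\,x_i^\star\ \ge\ (1-\rho^R)\,x_i^\star .\qedhere
\end{align*}
\end{proof}

\section{Generalizations}\label{secgen}

The formula $1-\rho^R$ describes a worst case, and it gives no guarantee for instances of reliance $1$. We now treat each instance separately and allow zero capacities. The mechanisms in this section use larger messages, since each agent reports a whole allocation.

\subsection{The optimal efficiency of a given instance}

Let $V$ be the set of vertices of $\mC$. It contains $0$. Define $\eta_r$ as the largest $\eta\in[0,1]$ for which there is a table $T:V^N\to\mC$ of radius $r$ with
\begin{equation}\label{EQlp}
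T(e,\dots,e)=\eta\,e\qquad\forall\,e\in V .
\end{equation}
This is a finite linear program in $\eta$ and the entries of $T$, and it involves neither valuations nor incentives. The choice $T=0$, $\eta=0$ is feasible, and $\eta_r$ is non-decreasing in $r$.

\begin{lemma}[\textbf{From Mechanisms to Tables}]\label{lemtab}
If a feasible mechanism has radius $r$ and efficiency $\eta$, then $\eta\le\eta_r$.
\end{lemma}
\begin{proof}
Let $Y$ be the closed convex hull of $x(S)$. For $q\in\mathbb{R}^N$, apply the efficiency guarantee to $v_i(\xi)=q_i\xi-\delta\xi^2$ and let $\delta\to0$. This gives $\max_Yq^\top x\ge\eta\max_{\mC}q^\top x$. By separation, $\eta\mC\subseteq Y$.

For every $e\in V$ and $n\ge1$, we can therefore choose profiles $s^{e,1},\dots,s^{e,n}$, depending on $n$, whose average allocation tends to $\eta e$ as $n\to\infty$. Define
\[
T^n(e^1,\dots,e^N)=\frac1n\sum_{k=1}^nx\big(s_1^{e^1,k},\dots,s_N^{e^N,k}\big).
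\]
Each $T^n$ has radius $r$. It takes values in $\mC$ because the mechanism is feasible and $\mC$ is convex. Such tables form a compact set, and any limit point of the sequence satisfies~\eqref{EQlp}.
\end{proof}

\begin{lemma}[\textbf{Interpolation}]\label{lemint}
There is a Lipschitz map $F:\mC^N\to\mC$ of radius $r$ with $F(z,\dots,z)=\eta_rz$ for all $z\in\mC$.
\end{lemma}
\begin{proof}
We round all reports to vertices using one common uniform variable, and then average. Every polytope has a triangulation that uses only its own vertices. The barycentric coordinates of such a triangulation are Lipschitz functions $\beta_e\ge0$ on $\mC$, with $\sum_e\beta_e(z)=1$ and $\sum_e\beta_e(z)e=z$.

Order $V$, and cut $[0,1)$ into consecutive intervals of lengths $\beta_e(z)$. Let $\nu(z,\omega)$ be the vertex whose interval contains $\omega$. For an optimal table $T$, set
\[
F(z^1,\dots,z^N)=\int_0^1T\big(\nu(z^1,\omega),\dots,\nu(z^N,\omega)\big)\,d\omega .
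\]
This map has radius $r$, takes values in $\mC$, and has the required diagonal. The endpoints of the intervals are Lipschitz in $z$. Hence $\nu(z,\cdot)$ and $\nu(z',\cdot)$ differ on a set of measure $O(\|z-z'\|)$, and $F$ is Lipschitz.
\end{proof}

\begin{theorem}[\textbf{Instance-wise Characterization}]\label{thmlp}
Assume (A1)--(A3) and let $r\ge0$.
\begin{itemize}
\item[(a)] No feasible mechanism of radius $r$ has efficiency greater than $\eta_r$.
\item[(b)] If all capacities are positive, every efficiency less than $\eta_r$ is achieved by an admissible mechanism of radius $r$.
\item[(c)] If $\eta_r>0$, an admissible mechanism of radius $2r$ implements $\eta_r\mC$.
\item[(d)] For each $r\ge1$ there is an instance with $\eta_r=1$ on which no feasible mechanism of radius $2r-1$ has positive efficiency.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lemtab}. For (b) and (c), agent $i$ sends a plan $z^i\in\mC$ and an adjustment $a_i\in[-1/N,1/N]$. Write $\mathbf z=(z^1,\dots,z^N)$ and $g_i=g_i(z_i^i,a_i)$, and let
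\[
\Delta_l=\sum_{j,k\in\mN^l}\|z^j-z^k\|+\sum_{j\in\mN^l}a_j^2 .
\]
By connectedness, a profile is consistent exactly when all plans coincide and $a=0$. Take $F$ from Lemma~\ref{lemint}. If $i$ alone deviates from a common plan $z$, the Lipschitz property and $N^l\ge2$ give a constant $K$ with
\begin{equation}\label{EQlip}
|F_i(\mathbf z)-\eta_rz_i^i|\le K\|z^i-z\|\le K\sum_{l\in\mL_i}\Delta_l .
\end{equation}

(b) Take $\sigma$ from Section~\ref{secalo} and $\delta\in(0,1)$. With scale $\eta=(1-\delta)\eta_r+\delta\sigma$, set
\[
X=(1-\delta)F(\mathbf z)+\delta\sigma g,\qquad y_i=(1-\delta)\eta_rz_i^i+\delta\sigma g_i .
\]
Then $X$ has radius $r$, and $X\in\mC$ because $\sigma g\in\mC$. Condition (S1) is immediate, and (S2) follows from~\eqref{EQlip}. The choices $a_i=\pm h\eta/(\delta\sigma)$ give (S3). Apply Lemma~\ref{lemimp} with $\delta$ small.

(c) Let $F^{j,+}(\mathbf z)$ be the value of $F$ after all plans in $B(j,r)$ are replaced by $w^j$. Define $F^{j,-}$ in the same way with $0$ in place of $w^j$. Thus $F_j^{j,+}=\eta_rD_j$ and $F_j^{j,-}=0$. With scale $\eta_r$, set
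\[
X=\Big(1-\sum_j|a_j|\Big)F+\sum_j\big(a_j^+F^{j,+}+a_j^-F^{j,-}\big),\qquad y_i=\eta_rg_i .
\]
By convexity $X\in\mC$. If $j\notin B(i,2r)$, then $F_i^{j,\pm}=F_i$, so $a_j$ cancels from $X_i$. Hence $X$ has radius $2r$. Condition (S1) is immediate. After a deviation by $i$ alone, $X_i-y_i=(1-|a_i|)(F_i(\mathbf z)-\eta_rz_i^i)$, so~\eqref{EQlip} gives (S2). The choices $a_i=\pm h$ give (S3). Apply Lemma~\ref{lemimp}.

(d) Take the public good $x_0=x_1=\dots=x_{2r}\in[0,1]$, with constraints between consecutive agents. Copying the report of agent $r$ shows that $\eta_r=1$. In a feasible mechanism of radius $2r-1$, agent $0$ cannot affect $x_{2r}$, and so cannot affect $x_0$. The set of NE is therefore independent of $v_0$.

Suppose that the efficiency is positive. When every valuation is $-\xi^2$, each NE must have $W\ge0$ and hence $x=0$. These profiles remain equilibria when $v_0$ is changed to $\xi-\xi^2$. The optimal welfare is then positive, which is a contradiction.
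\end{proof}

\subsection{A dichotomy}

Write $\eps_r=1-\eta_r$. Where a large neighborhood agrees on a plan, a table uses only the fraction $\eta_r$ of that plan. A second table can then be run in the remaining room. To confine the second table to such neighborhoods, we replace its input by zero elsewhere. This masking is analogous to the use of safe symbols in symbolic dynamics; see \citet[Proposition~3.2]{PS24}.

\begin{lemma}[\textbf{Submultiplicativity}]\label{lemsub}
For all $R,r\ge0$, we have $\eps_{R+2r+1}\le\eps_R\,\eps_r$.
\end{lemma}
\begin{proof}
Let $T$ and $T'$ be optimal tables of radii $R$ and $r$. Given $\mathbf e\in V^N$, call agent $j$ \emph{settled} if all reports in $B(j,R+r+1)$ equal $e^j$. Put $f^j=e^j$ if $j$ is settled, and $f^j=0$ otherwise. Define
\[
T''(\mathbf e)=T(\mathbf e)+(1-\eta_R)\,T'(\mathbf f).
\]
This table has radius $R+2r+1$, and $T''(e,\dots,e)=(1-\eps_R\eps_r)e$.

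It remains to show that $T''(\mathbf e)\in\mC$. Fix one defining inequality of $\mC$, possibly a bound on a single coordinate. Let $J$ be the set of agents that it involves. Any two of them are adjacent.

Suppose first that no settled agent is within distance $r$ of $J$. Then $T_i'(\mathbf f)=T_i'(0,\dots,0)=0$ for all $i\in J$. So $T''(\mathbf e)$ agrees on $J$ with $T(\mathbf e)\in\mC$.

Otherwise, let $j$ be such a settled agent. For all $i\in J$ we have $B(i,R)\subseteq B(j,R+r+1)$, and hence $T_i(\mathbf e)=\eta_Re^j_i$. So $T''(\mathbf e)$ agrees on $J$ with $\eta_Re^j+(1-\eta_R)T'(\mathbf f)$, which lies in $\mC$ by convexity. In both cases the inequality holds.
\end{proof}

\begin{theorem}[\textbf{Amplification}]\label{thmamp}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] Suppose that an instance has a feasible mechanism of radius $r$ and efficiency $\eta>0$. Then for every $k\ge1$ it has an admissible mechanism of radius $2k(2r+1)$ and efficiency $1-(1-\eta)^k$.
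\item[(b)] For any family of instances, the supremum of $\eps_R$ over the family either equals $1$ for all $R$, or is $O(\gamma^R)$ for some $\gamma<1$.
\item[(c)] Let $R\ge r\ge1$. Every instance with $\eps_r\le1/2$ satisfies $\eps_R\le2\cdot2^{-R/(2r+1)}$, and some such instance satisfies $\eps_R\ge\frac12\cdot2^{-R/(2r+1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lemsub} and induction give
\begin{equation}\label{EQpow}
\eps_{r+(k-1)(2r+1)}\le\eps_r^{\,k}\qquad(k\ge1).
\end{equation}
Part (a) follows from~\eqref{EQpow} and Theorem~\ref{thmlp}(a),(c). For $R\ge r$, take $k=\lfloor(R+r+1)/(2r+1)\rfloor$. Then $\eps_R\le\eps_r^k$ and $k\ge R/(2r+1)-1$. This proves (b) and the first claim of (c).

For the second claim, take $\Sigma(\rho,R,2)$ with $\rho^{2r+1}=1/2$. Lemma~\ref{lemstar}(a) and Theorem~\ref{thmlp}(b) give $\eps_R\ge\rho^R/2$, which is the required bound. To show that $\eps_r\le1/2$, we exhibit a table. Let $\zeta_{k,j}\in[0,1/2]$ be half of coordinate $(k,j)$ of the vertex reported by agent $(k,\min\{j+r,R\})$. Define
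\[
1-T_{k,j}=\max_{0\le d\le\min\{j,2r\}}\rho^d\,(1-\zeta_{k,j-d}).
\]
Every report used here comes from within distance $r$ of $(k,j)$. All entries of $T$ lie in $[0,1/2]$, so the constraint on the shared link holds.

For a chain constraint, multiply the terms in the maximum for $1-T_{k,j-1}$ by $\rho$. Each product either appears in the maximum for $1-T_{k,j}$ or is at most $\rho^{2r+1}=1/2$. Hence $1-T_{k,j}\ge\rho(1-T_{k,j-1})$, as required.

Finally, if everyone reports $e$, then $\zeta=e/2$ lies in $\mC$. The maximum is then attained at $d=0$, so $T=e/2$.
\end{proof}

Two questions remain open. First, the program~\eqref{EQlp} can be very large, and the mechanisms of Theorem~\ref{thmlp} ask each agent for a full plan. We do not know whether $\eta_r$ can always be approached with messages as short as those of Theorem~\ref{thmmain}. Second, our constructions concern pure equilibria, and we have proved nothing about convergence to them. Lemma~\ref{lemstar} bounds the welfare of any learning process in a feasible local mechanism. It would be interesting to know whether the guarantee $1-\rho^R$ is compatible with convergent learning.

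\end{document}
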